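# Ledger: A Square-Root Law for Continual Re-Solving in Poker-Like Games

Claude

*Autonomous unpublished manuscript*

**Continual re-solving makes heuristic search sound in imperfect information games, but its guarantees add up the errors of successive searches. With $T$ iterations for each of $d$ moves, the resulting exploitability bound is proportional to $d/\sqrt T$. We ask how much of this accumulation is necessary in two-player zero-sum games where private hands are dealt once and all later moves are public. Our algorithm, Ledger, uses a standard counterfactual value function, assumed available at every public state. Suppose that this function is exact, that the players have independent hands with at most $n$ possibilities each, and that the agent and chance have bounded branching. Then $T$ evaluations per move give exploitability $O(\sqrt{d\log n/T}\,\log(2dT))$. When $n$ lies between a fixed polynomial in $dT$ and $e^d$, this is optimal up to the logarithmic factor among algorithms that learn the payoffs by evaluating states ahead of the current one. For correlated hands and fixed accuracy, a budget nearly linear in $d$ still suffices.**

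In a game of perfect information, the cost of search need not depend on how long the game lasts. A player with an exact evaluation function looks once at each available action and takes the best. This is optimal for ten moves or for ten thousand.

DeepStack, by Moravčík et al. (1), brought this style of search to imperfect information games. At each decision it re-solves (2) a small game whose leaves are scored by a counterfactual value function. The solver is iterative, and stopping it after $T$ iterations concedes something to the opponent. After $d$ re-solving steps, DeepStack's bound on these concessions is $(d+1)k/\sqrt T$, where $k$ depends on the game. Keeping this term fixed takes a number of iterations *per move* that grows as $d^2$, even if the value function is perfect.

Moravčík et al. noticed the resulting drift in the opponent's values, and suggested that their use of self-play values offsets it in practice. The guarantees for Monte Carlo continual resolving (3) and Student of Games (4) also add the errors of successive searches, while ReBeL (5) leaves the dependence inside game-specific constants. Compounding error remains a concern in recent work on test-time reasoning (6). As search moves from poker to much longer games, it matters whether this cost belongs to the algorithms or to imperfect information itself.

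We answer this question for games with private hands and public actions. When hands are independent, the errors can be made to accumulate as $\sqrt{d\log n}$, where $\log n$ measures the agent's own private information. No change to the value function is needed. We also prove a lower bound of the same order, which holds for lookahead of any depth. The linear rate of DeepStack's analysis is therefore necessary when the agent holds a number of secret bits proportional to $d$, and is loose when it holds far fewer.

## Ledger

We consider finite two-player zero-sum games of the following form. Chance deals a hand $x\in X$ to the agent and a hand $y\in Y$ to the opponent, with $|X|=n$ and $|Y|=m$. Play then follows a public tree. Each internal state belongs to the agent, the opponent or chance, and both players see every move. The legal actions do not depend on the hands, but the probabilities of chance events may. All values are payoffs to the opponent and lie in $[0,1]$. The *exploitability* of the agent is the opponent's best-response payoff minus the value of the game.

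The agent has at most $b$ actions at each decision, and a play contains at most $d$ agent decisions and public chance events. The opponent's moves are not restricted in number or branching.

Let $c_s(x,y)$ be the probability that chance deals $(x,y)$ and produces the chance outcomes leading to public state $s$. The hands are *independent* if every $c_s(x,y)$ is a function of $x$ times a function of $y$. Texas hold'em can be put in this form at the cost of a constant factor in the payoffs (7).

**Evaluation functions.** A *call* specifies a public state $s$ and two nonnegative ranges $p$ and $p'$. These define a belief proportional to $c_s(x,y)p(x)p'(y)$, which must not be identically zero. A hand $y$ faces the distribution of $x$ proportional to $c_s(x,y)p(x)$, and a hand $x$ faces the distribution of $y$ proportional to $c_s(x,y)p'(y)$. Hands for which these weights all vanish are ignored.

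We say that $(p,w)$ is *attainable* at $s$ if the agent has a strategy from $s$ onward that holds every hand $y$ to an expected payoff of at most $w(y)$. A call returns vectors $w\in[0,1]^Y$ and $u\in[0,1]^X$. The evaluation function is *$\delta$-accurate* if three conditions always hold:

- (E1) The pair $(p,w)$ is attainable at $s$.
- (E2) The opponent has a strategy from $s$ onward that earns at least $u(x)$ against every hand $x$, whatever the agent does.
- (E3) The mean of $w(y)-u(x)$ under the belief is at most $\delta$.

This is DeepStack's interface; see also (8). The best-response values of each hand against an equilibrium of the subgame are $0$-accurate, and we call them *exact*. A network within $\delta/4$ of these values becomes $\delta$-accurate after its outputs are shifted by $\delta/4$ and clipped. A *sweep* makes at most one call at each child of the current state.

Like DeepStack, Ledger remembers its range $p$ and a vector $w$ of opponent values, and changes neither when the opponent acts. It differs in three ways.

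**Paying with information.** Suppose that the agent plays the action distribution $\sigma(x)$ with hand $x$, and let $\lambda=\sum_xp(x)\sigma(x)$. The mean of $\|\sigma(x)-\lambda\|_2^2$ is at most the information that the action reveals. Over a whole game that information totals at most $\ln n$. A re-solve may therefore lose $\theta$ times this mean, plus a small allowance $\eta$, and the total loss will be only $\theta\ln n+d\eta$.

**Pushing away from uninformative play.** The usual guarantees for gradient methods do not meet this standard. Their error is measured against the distance to the *optimal* strategy, whereas the agent can charge only the information that it *actually* reveals. A solver that keeps returning nearly uninformative strategies could lose a little at every move and have nothing to charge it to.

Ledger therefore uses a regularizer with the opposite of the usual sign. Each step slightly magnifies the differences between the hands' strategies. We prove that the standard is then met within about $1/(\theta\eta)$ steps, in place of the $1/\eta^2$ steps needed for plain accuracy $\eta$. Taking $\theta\approx\epsilon/\log n$ and $\eta=\epsilon/d$ gives a cost of about $d\log n/\epsilon^2$.

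**Carrying the ledger.** The procedure above produces a proposal that is good against one distribution of opponent hands. To protect against every hand, the agent keeps a weight $Q(y)$ on each of them, called the ledger. It generates a batch of proposals, raising the weight of hands that did too well, and plays one chosen uniformly at random. It then adopts that proposal's range and values. The ledger is never reset, so the cost of learning these weights is paid once per game.

**Sound play in long games.** These three changes give the following guarantee.

**Theorem 1.** *Suppose that a $\delta$-accurate evaluation function is available at every public state. Let $0<\epsilon\le1/10$ and $\Lambda=\ln(bd/\epsilon)$. Ledger has exploitability at most*
$$(d+1)\delta+3\epsilon .$$
*It makes one call before play. At each agent decision or chance event, its number of sweeps is at most*

*(a) $O\big((b^2\Lambda^2\,d\log n+b\Lambda\log 2m)/\epsilon^2\big)$ if the hands are independent;*

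*(b) $O\big(b^2\Lambda^2\,d\,\log 2n\,\log 2m/\epsilon^3\big)$ in general;*

*(c) $\lceil 2\ln(2m)/\epsilon^2\rceil$ if the agent has no private information, that is, if $n=1$.*

The hidden constants are absolute. The term in $\delta$ is linear in $d$, as it is for greedy play with perfect information. Part (c) shows that the growth in the cost of search comes from the agent's own private information. The proof is in the Supplementary Materials.

**Relationship to earlier re-solving methods.** The state $(p,w)$ and its treatment at opponent actions come from (1, 2). Continuing from a randomly chosen iterate is the device that makes ReBeL sound (5). Šustr, Kovařík and Lisý (3) keep regrets from one re-solve to the next as a heuristic, and point out that it lacks a proof. The bounds in (1, 3, 4) charge each re-solve for its worst-case error (9). To our knowledge, neither the square-root rate nor a matching lower bound has been shown before.

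**Relationship to repeated games and optimization.** Limited information budgets are central to the repeated games of Aumann and Maschler (10). Neyman (11) showed that $\sqrt{d\log n}$ is the right order for the total variation of a martingale of beliefs. Those results concern the value of a game, while ours concern the computation needed to play it. The ledger combines Blackwell's approachability (12) with a multiplicative update of the Prod type (13). Its analysis resembles the total variance arguments used in reinforcement learning (14). The geometric growth that drives our search is in the spirit of the modified perceptron (15). We also borrow certificates for cutting-plane methods (16) and a standard way of handling constraints (17).

## Limits of Lookahead

Ledger looks only one move ahead. To see whether a more elaborate search could do better, we define a *$T$-call agent*. It knows the public tree, the chance probabilities and its own hand, and learns about payoffs only through the evaluation function. It may make $T$ calls anywhere before play. At each public state that is reached, it may make $T$ more calls at states strictly below that one, at any depth and with any ranges. Its memory, randomness and other computation are unlimited.

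**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d,T\ge1$ and $n\ge(2dT)^C$. For every $T$-call agent there is a game, with an exact evaluation function, in which the agent's exploitability is at least*
$$\frac1{2000}\min\left\{1,\ \sqrt{\frac{d\,\min\{d,\ln n\}}{T}}\right\}.$$
*In this game the agent has $n$ hands and makes at most $d$ decisions with four actions each. The opponent has one hand, and there are no public chance events.*

In each round of the hard game, the agent chooses between two doors, one of which is slightly better. The opponent can end the game with a challenge that cancels the difference. To withstand the challenge, the agent must reveal a little information in a particular direction. That direction is hidden among more than $T$ constraints, as in the lower bounds of Nemirovski and Yudin (18). On every range that the agent manages to try, the two doors have identical values. It must guess, and it loses a little in half of the rounds.

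**Corollary.** *Consider games with independent hands, at most $n$ hands per player, at most four actions or outcomes at agent and chance states, and exact evaluation. If $(2dT)^C\le n\le e^d$, the smallest worst-case exploitability of a $T$-call agent is*
$$\min\Big\{1,\sqrt{d\ln n/T}\Big\}$$
*up to a factor of $O(\log(2dT))$.*

The lower bound is Theorem 2. For the upper bound, apply Theorem 1(a) with $\epsilon$ a large constant times $\sqrt{d\ln n/T}\,\ln(2dT)$. If this exceeds $1/10$, the bound is trivial.

## Discussion

Search with imperfect information has a cost that search with perfect information lacks: even with an exact evaluation function, a longer game can require more thought at every move. In the setting of the corollary, the required budget is nearly proportional to the length of the game times the number of bits in the agent's hand. Solving each decision to accuracy $\epsilon/d$ is more than soundness requires.

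These are worst-case results about the number of evaluations, and we have not tested Ledger in play. It needs values at every public state, whereas DeepStack's networks were trained only at the boundaries between betting rounds. The lower bound uses many hands and many opponent actions, and it excludes calls at or above the current state during play. We leave open whether correlated hands admit the $\epsilon^{-2}$ dependence of Theorem 1(a), and how the law extends to games with hidden actions.

## References and Notes

1. M. Moravčík et al., DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* 356, 508–513 (2017).
2. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition. *AAAI* (2014).
3. M. Šustr, V. Kovařík, V. Lisý, Monte Carlo continual resolving for online strategy computation in imperfect information games. *AAMAS* (2019).
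4. M. Schmid et al., Student of Games: A unified learning algorithm for both perfect and imperfect information games. *Sci. Adv.* 9, eadg3256 (2023).
5. N. Brown, A. Bakhtin, A. Lerer, Q. Gong, Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS* (2020).
6. O. Kubíček, V. Lisý, T. Sandholm, Test-time reinforcement learning in imperfect information games. arXiv:2608.30635 (2026).
7. Deal the two hands and the board from three separate decks. Multiply each payoff by the ratio of the cards' true probability to their new probability. This ratio is zero when cards collide and is otherwise at most $1326^2/(1081\cdot990)<1.7$. Every pair of strategies keeps its expected payoff.
8. V. Kovařík et al., Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.
9. The authors of (3) note that their sum can be dominated by its first term when subgames shrink quickly. That term is proportional to the number of information sets in the whole game.
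10. R. Aumann, M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).
11. A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theor. Probab.* 26 (2013).
12. D. Blackwell, An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6 (1956).
13. N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66 (2007).
14. M. G. Azar, R. Munos, H. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91 (2013).
15. A. Blum, A. Frieze, R. Kannan, S. Vempala, A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22 (1998).
16. A. Nemirovski, S. Onn, U. Rothblum, Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010).
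17. A. Cutkosky, F. Orabona, Black-box reductions for parameter-free online learning in Banach spaces. *COLT* (2018).
18. A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
19. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).

---

# Supplementary Materials

## Proof of Theorem 1

The proof has two parts. We first define acceptable proposals and show that playing them is sound (Lemmas 1 and 2). We then show how to find them with few sweeps (Lemmas 3 through 5).

Assume $\delta\le1$, and set
$$\theta=\epsilon/\log_2n,\qquad \eta=\epsilon/d,\qquad N=\lceil2\ln(2m)/\epsilon^2\rceil .$$
If $n=1$, set $\theta=\eta=0$ instead. Initially $p$ is uniform, $Q(y)=1/m$, and $w$ is returned by a call at the root with uniform ranges.

At state $s$, let $M(y)=\sum_xc_s(x,y)p(x)$. Hands with $M(y)=0$ are discarded, together with their ledger entries. Write $\mathbb E[\,\cdot\mid y]$ for expectation when $x$ has distribution $c_s(x,y)p(x)/M(y)$. Define
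$$z(y)=w(y)+\theta\,\mathbb E\big[\ln(1/p(x))\mid y\big],\qquad D(y)=1+\epsilon\,(z(y)+\eta+\delta).$$
Then $z\ge w$ and $D\ge1$.

Let $q$ be a positive distribution on the remaining opponent hands. It defines the belief $P(x,y)=c_s(x,y)p(x)q(y)/M(y)$, whose marginal on $X$ we call $\mu$.

At an agent decision, a *proposal* consists of action distributions $\sigma(x)$ and the results of one sweep. The sweep calls each child $sa$ with ranges $p(\cdot)\sigma(a|\cdot)$ and $q/M$, and obtains $w_a$ and $u_a$. If $a$ has probability zero under $P$ and $\sigma$, the call uses $p$ as the first range. At a chance state, a proposal is a sweep over the outcomes $a$ of positive probability, with ranges $p$ and $q/M$.

In both cases let $\bar w(y)=\mathbb E[w_a(y)\mid y]$, where $a$ is the next move. With $\lambda=\sum_xp(x)\sigma(x)$, the proposal's *excess* is
$$r(y)=\bar w(y)-w(y)-\theta\,\mathbb E\big[\|\sigma(x)-\lambda\|_2^2\mid y\big]-\eta-\delta. \tag{S1}$$
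The term in $\theta$ is omitted at chance states. Note that $-3\le r(y)\le1$. The proposal is *acceptable* if $\sum_yq(y)r(y)\le0$.

At each agent or chance state, Ledger repeats the following step $N$ times. It sets $q\propto Q/D$, finds an acceptable proposal, and updates
$$Q(y)\leftarrow Q(y)\big(1+\epsilon\, r(y)/D(y)\big). \tag{S2}$$
It then draws one of the $N$ proposals uniformly and follows it. After move $a$ it sets $w\leftarrow w_a$. If the move was its own, it also sets $p(x)\leftarrow p(x)\sigma(a|x)/\lambda(a)$.

The pair $(p,w)$ is always attainable. At the root and after agent or chance moves, this is (E1). An opponent's action preserves attainability, because a strategy that holds $y$ to $w(y)$ does so whichever action is chosen.

**Lemma 1.** *At an agent decision, let $\sigma^\ast$ be the first move of a strategy attaining $(p,w)$. Write $u(x)=(u_a(x))_a$. For every $q$ and every proposal,*
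$$\sum_yq(y)\big(\bar w(y)-w(y)\big)\le\sum_x\mu(x)\,u(x)\cdot\big(\sigma(x)-\sigma^\ast(x)\big)+\delta .$$
*At a chance state, or if $n=1$, one sweep finds an acceptable proposal.*

**Proof.** Weight (E3) at each child by the probability of that child and sum. This gives
$$\sum_yq(y)\bar w(y)\le\sum_x\mu(x)\,u(x)\cdot\sigma(x)+\delta .$$
Now deal the hands from $P$. Let the agent use the attaining strategy, and let the opponent use the strategy from (E2) after each action. The expected payoff is at least $\sum_x\mu(x)\,u(x)\cdot\sigma^\ast(x)$ and at most $\sum_yq(y)w(y)$. This proves the inequality.

At a chance state, the same two steps give $\sum_yq(y)\bar w(y)\le\mathbb E_P[u_a(x)]+\delta\le\sum_yq(y)w(y)+\delta$. If $n=1$, call every child with range $p$ and propose the action that minimizes $u_a$. The right side of the inequality is then at most $\delta$. ∎

**Lemma 2.** *If all proposals used in (S2) are acceptable, the exploitability is at most $(d+1)\delta+\theta\ln n+d\eta+\epsilon$.*

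**Proof.** Since $q\propto Q/D$, acceptability means that (S2) does not increase $\sum_yQ(y)$. Its multipliers are positive. Hence $0<Q(y)\le1$ for every remaining hand throughout the game.

Fix an opponent strategy. Condition on the opponent's actual hand $y$, the public history, and the indices of the proposals drawn so far. These determine $p$, $w$, $Q$ and the next $N$ proposals. The indices are drawn independently of the hands, and $p(x)$ is proportional to the probability that hand $x$ takes the agent's observed actions. So the conditional distribution of $x$ is $c_s(x,y)p(x)/M(y)$.

Let $z'$ and $Q'$ be the quantities after the next agent or chance move. At an agent decision, following a proposal lowers the conditional expectation of $\ln(1/p(x))$ by $\mathbb E[\mathrm{KL}(\sigma(x)\,\|\,\lambda)\mid y]$. Pinsker's inequality gives
$$\mathrm{KL}(\sigma(x)\,\|\,\lambda)\ge\tfrac12\|\sigma(x)-\lambda\|_1^2\ge\|\sigma(x)-\lambda\|_2^2,$$
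where the last step holds because the entries of the difference sum to zero. A chance move leaves that expectation unchanged. If proposal $i$ has excess $r_i$, it follows from (S1) that
$$\mathbb E[1+\epsilon z'(y)\mid i]\le D(y)+\epsilon r_i(y).$$
By Jensen's inequality and (S2),
$$\mathbb E\ln(1+\epsilon z'(y))\le\frac1N\sum_{i=1}^N\ln\big(D(y)+\epsilon r_i(y)\big)=\ln D(y)+\frac1N\ln\frac{Q'(y)}{Q(y)} .$$
Also $\ln D(y)\le\ln(1+\epsilon z(y))+\epsilon(\eta+\delta)$. Thus
$$\Phi=\ln(1+\epsilon z(y))-\tfrac1N\ln Q(y)$$
increases in expectation by at most $\epsilon(\eta+\delta)$ at each of at most $d$ moves. Opponent actions leave it unchanged.

Let $V$ be the value of the game. At the root, (E2) and (E3) give $\mathbb Ew(y)\le V+\delta$. Since $(\ln m)/N\le\epsilon^2/2$, initially
$$\mathbb E\Phi\le\epsilon(V+\delta+\theta\ln n)+\epsilon^2/2 .$$
At a terminal state, $\Phi\ge\ln(1+\epsilon w(y))\ge\epsilon w(y)-\epsilon^2/2$. There, attainability says that the opponent's conditional expected payoff is at most $w(y)$. Combining these bounds and dividing by $\epsilon$ proves the lemma. ∎

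It remains to find acceptable proposals at a decision when $n\ge2$. We write $b$ for the number of actions there, since our bounds increase with $b$.

The $N$ steps at the decision are divided into *epochs*. An epoch begins by setting $\nu=\mu$, and lasts as long as $\nu/2\le\mu\le2\nu$ in every coordinate. The support of $\mu$ is the same at all $N$ steps. Hands outside it cannot occur, and are assigned the uniform action distribution.

Within an epoch we work with functions from this support to $\mathbb R^b$, with inner product $\langle g,g'\rangle=\sum_x\nu(x)\,g(x)\cdot g'(x)$ and norm $\|\cdot\|$. Vectors in $\mathbb R^b$ are regarded as constant functions. Write $\bar g$ for the $\nu$-mean of $g$, and $g^\circ=g-\bar g$. Decompose
$$\sigma^\ast=\ell^\ast+v^\ast,\qquad \ell^\ast=\overline{\sigma^\ast}\in[0,1]^b,\qquad\|v^\ast\|\le1 .$$
These quantities do not depend on $q$, so they are fixed for the whole epoch.

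The algorithm keeps a function $v$ with $\bar v=0$ and $\|v\|\le1$, set to zero at the start of the epoch. A *probe* at $\ell\in[0,1]^b$ lets $\sigma(x)$ be the Euclidean projection of $\ell+v(x)$ onto the simplex, and performs the sweep for $\sigma$. It *fails* if the proposal is not acceptable.

**Lemma 3.** *A failed probe at $\ell$ yields a function $g$ with $\|g\|\le5\sqrt b$ and*
$$\langle g,\ \ell+v-\sigma^\ast\rangle\ge\tfrac\theta2\|v\|^2+\eta .$$

**Proof.** Let $\xi=\ell+v$ and $\rho=\|\xi-\sigma\|$. Put $g_0(x)=u(x)\mu(x)/\nu(x)$, so that $\|g_0\|\le2\sqrt b$. Failure and Lemma 1 give
$$\langle g_0,\sigma-\sigma^\ast\rangle\ge\theta\sum_x\mu(x)\|\sigma(x)-\lambda\|_2^2+\eta\ge\tfrac\theta2\|\sigma^\circ\|^2+\eta .$$
Because $\xi^\circ=v$, we have $\|\sigma^\circ\|\ge\max\{0,\|v\|-\rho\}$. Since $\|v\|\le1$, this implies $\|\sigma^\circ\|^2\ge\|v\|^2-2\rho$.

Set $g=g_0+(2\sqrt b+1)(\xi-\sigma)/\rho$, or $g=g_0$ if $\rho=0$. Then $\|g\|\le5\sqrt b$. The projection satisfies $\langle\xi-\sigma,\xi-\sigma^\ast\rangle\ge\rho^2$. Therefore
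$$\langle g,\xi-\sigma^\ast\rangle\ge\langle g_0,\sigma-\sigma^\ast\rangle+\rho\ge\tfrac\theta2\|v\|^2+\eta+(1-\theta)\rho ,$$
and $\theta\le1$. ∎

The next lemma removes the unknown mean $\ell^\ast$. It uses Grünbaum's theorem (19): a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

**Lemma 4.** *With at most $R=\lceil3b\ln(10b/\eta)\rceil$ probes, one finds either an acceptable proposal or a function $g$ with $\bar g=0$, $\|g\|\le5\sqrt b$ and*
$$\langle g,\ v-v^\ast\rangle\ge\tfrac\theta2\|v\|^2+\tfrac\eta2 . \tag{S3}$$

**Proof.** Start with the body $[0,1]^b$. At step $j$, probe its centroid $\ell_j$, and stop if the probe succeeds. Otherwise take $g_j$ from Lemma 3, let $\phi_j(\ell)=\bar g_j\cdot(\ell_j-\ell)$, and keep the part of the body where $\phi_j\ge0$. Lemma 3 says that
$$\phi_j(\ell^\ast)+\langle g_j^\circ,v-v^\ast\rangle\ge\tfrac\theta2\|v\|^2+\eta . \tag{S4}$$
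If $\bar g_j=0$, return $g_j$.

Suppose that all $R$ steps are completed. Let $\tau=\eta/(10b)$. The remaining volume is at most $(1-1/e)^R<\tau^b$. So for every $\ell$ in the cube, some point $\ell'$ of $(1-\tau)\ell+\tau[0,1]^b$ was removed at some step $j$. For that step,
$$\phi_j(\ell)\le\phi_j(\ell')+5\sqrt b\cdot\tau\sqrt b\le\eta/2 .$$
Hence $\max_\ell\min_j\phi_j(\ell)\le\eta/2$. By the minimax theorem, there are convex weights $\beta_j$ with $\sum_j\beta_j\phi_j\le\eta/2$ on the whole cube. They can be found by linear programming. Averaging (S4) shows that $g=\sum_j\beta_jg_j^\circ$ satisfies (S3). ∎

When Lemma 4 returns a function $g$, the algorithm makes a *push* and tries again. With $\alpha=\eta/(72b)$, a push is
$$v\leftarrow\text{the projection of }\ (1+\alpha\theta)v-\alpha g\ \text{ onto the unit ball}. \tag{S5}$$

**Lemma 5.** *An epoch contains at most $K=\dfrac{144\,b}{\theta\eta}\ln\Big(1+\dfrac{2\theta}\eta\Big)$ pushes.*

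**Proof.** Let
$$\Psi=\|v^\ast\|^2-\|v-v^\ast\|^2=2\langle v,v^\ast\rangle-\|v\|^2 .$$
Initially $\Psi=0$, and always $\Psi\le1$. By (S3),
$$\langle g-\theta v,\ v-v^\ast\rangle\ge\theta\langle v,v^\ast\rangle-\tfrac\theta2\|v\|^2+\tfrac\eta2=\tfrac\theta2\Psi+\tfrac\eta2 .$$
Also $\|g-\theta v\|\le6\sqrt b$, and projecting onto the ball does not increase the distance to $v^\ast$. After a push, therefore,
$$\Psi'\ge\Psi+\alpha(\theta\Psi+\eta)-36b\alpha^2=(1+\alpha\theta)\Psi+\alpha\eta/2 .$$
After $j$ pushes, $1\ge\Psi\ge\frac\eta{2\theta}\big((1+\alpha\theta)^j-1\big)$. The claim follows from $\ln(1+\alpha\theta)\ge\alpha\theta/2$. ∎

**Proof of Theorem 1.** Lemmas 1, 4 and 5 show that acceptable proposals are always found. Lemma 2 then gives the exploitability bound, since $\theta\ln n\le\epsilon$ and $d\eta\le\epsilon$.

At chance states, and everywhere when $n=1$, Lemma 1 shows that $N$ sweeps suffice. This proves (c).

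At other decisions, each use of Lemma 4 ends in one of the $N$ acceptances or in a push. With $E$ epochs, the number of sweeps is at most $R(N+KE)$. Here $R=O(b\Lambda)$ and $K=O(b\Lambda\, d\log n/\epsilon^2)$.

If the hands are independent, $\mu$ does not depend on $q$, so $E=1$. This proves (a).

In general, the multipliers in (S2) lie in $[1-3\epsilon,1+\epsilon]$, and $D$ is fixed during the decision. In one step, each $q(y)$, and hence each $\mu(x)$, changes by a factor of at most $(1+\epsilon)/(1-3\epsilon)\le e^{5\epsilon}$. Every completed epoch thus lasts at least $(\ln2)/(5\epsilon)$ steps. So $E\le1+8\epsilon N=O(\log(2m)/\epsilon)$, which proves (b). ∎

## Proof of Theorem 2

We construct a random game on a fixed public tree. A player who knows the game can always take the better door and withstand every challenge (Lemmas 6 and 7). A $T$-call agent almost never learns which door is better before choosing (Lemma 8).

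In this section, payoffs are gains to the agent and lie in $[0,7]$. The opponent's normalized payoff is one minus a seventh of the gain. Set $H=\min\{d,\ln n\}\ge1$, and let $k$ be the smallest odd integer greater than $\max\{T,dH\}$. Define
$$\Delta=\sqrt{\frac H{30d}},\qquad\gamma=\frac\Delta{\sqrt{30k}},\qquad\zeta=\frac\gamma{80},\qquad B_t=\frac{30}\gamma(1+3\Delta^2)^t .$$
These satisfy
$$\gamma\le\Delta^2\le\tfrac1{30},\qquad d\gamma=\tfrac1{30}\sqrt{dH/k}\le\tfrac1{30},\qquad(1+3\Delta^2)^d\le n^{1/10}.$$
Both $k$ and $1/\gamma$ are bounded by fixed polynomials in $dT$. By choosing $C$ large, we can make them, $d$ and $T$ smaller than any fixed positive power of $n$.

The agent's hand is uniform on $X$. For a function $\phi$ on $X$, write $[\phi]=\frac1n\sum_x\phi(x)$. We describe a range by its density $f\ge0$, normalized so that $[f]=1$.

**Settlements.** Let
$$h_t(f)=\frac{B_tf}{B_t+f}=\min_{0\le\omega\le1}\big(\omega^2f+B_t(1-\omega)^2\big).$$
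A *settlement* at level $t\le d+1$ with stake $a\in[0,3]^X$ is a final move by the opponent. The opponent chooses $\omega$ from a finite set $\Omega_t$, and hand $x$ gains
$$a(x)\omega(x)^2+B_t[a(1-\omega)^2]+4\zeta t .$$
We call the last term the *bonus*. The set $\Omega_t$ is a fine net of $\{\omega\in[0,1]^X:B_t[(1-\omega)^2]\le1\}$, and contains $\omega\equiv1$. All gains lie in $[0,7]$.

The minimizer in the definition of $h_t$ satisfies $B_t(1-\omega)^2\le f/4$, so for every range it belongs to the set being approximated. By compactness we can fix the net so that, for every stake and range,
$$[a\,h_t(f)]+4\zeta t\ \le\ \text{value of the settlement}\ \le\ [a\,h_t(f)]+4\zeta t+\zeta . \tag{S6}$$
For an unnormalized $f\ge0$ and any $\omega$, the definition of $h_t$ also gives
$$[f\cdot(\text{gain}-\text{bonus})]\ge\min\{1,[f]\}\,[a\,h_t(f)] . \tag{S7}$$

**The game.** The following hidden data are drawn uniformly and independently:

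- good doors $o_1,\dots,o_d\in\{0,1\}$;
- test vectors $g_{t,j}\in\{\pm1\}^X$, for $1\le t\le d$ and $1\le j\le k$;
- passwords $\pi_0,\dots,\pi_d\in\{1,\dots,L\}$, where $L$ is a sufficiently large integer.

At its $t$-th decision, the agent chooses a door and a sign $\chi_t\in\{\pm1\}$. Its score starts at $S_0=2$. It remains $S_t=S_{t-1}$ if the door is $o_t$, and drops to $S_t=S_{t-1}-\gamma$ otherwise. Scores therefore lie in $[1,2]$.

The root, and every state just after an agent decision, belongs to the opponent. We call such a state a *checkpoint* of level $t$ if the agent has made $t$ decisions. At a checkpoint the opponent has two kinds of move.

- *Challenge.* At level $t\ge1$, the opponent picks $j$ and enters a settlement at level $t$ with stake $S_{t-1}+\chi_tg_{t,j}$. At level $0$ there is one challenge, a settlement at level $0$ with constant stake $S_0+\gamma$.
- *Name a password.* If $t<d$, the agent's next decision follows. If $t=d$, a settlement follows at level $d+1$ with constant stake $S_d+\gamma$. If the password is not $\pi_t$, all gains in the subtree are replaced by $7$.

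The tree does not depend on the hidden data.

Let $\mathrm{maj}_t(x)$ be the majority of $g_{t,1}(x),\dots,g_{t,k}(x)$. By symmetry,
$$\mathbb E[g_{t,j}(x)\mid\mathrm{maj}_t(x)]=\varrho\,\mathrm{maj}_t(x),\qquad\varrho=\tfrac1k\,\mathbb E\Big|\sum_jg_{t,j}(x)\Big| .$$
The sum has second moment $k$ and fourth moment at most $3k^2$. Hölder's inequality gives $\varrho\ge1/\sqrt{3k}$, so $\gamma\le\varrho\Delta$.

**Lemma 6.** *Fix $1\le t\le d$, a hand $x$, an index $j$, a sign $\chi$, and numbers $\phi\ge0$ and $S\ge1$. Let $\phi'=\phi\,(1+\chi\Delta\,\mathrm{maj}_t(x))$. Then*
$$\mathbb E\,h_t(\phi')\ge h_{t-1}(\phi),\qquad\mathbb E\big((S+\chi g_{t,j}(x))\,h_t(\phi')\big)\ge(S+\gamma)\,h_{t-1}(\phi).$$

**Proof.** Put $\kappa=\phi/(B_t+\phi)\in[0,1]$. Direct calculation gives
$$h_t(\phi(1\pm\Delta))=h_t(\phi)\frac{1\pm\Delta}{1\pm\kappa\Delta},\qquad h_t(\phi)=(1+3\kappa\Delta^2)\,h_{t-1}(\phi).$$
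Let $A_+$ and $A_-$ be half the sum and half the difference of the two values $h_t(\phi(1\pm\Delta))$. Then
$$A_+\ge(1-\kappa\Delta^2)h_t(\phi)\ge(1+\kappa\Delta^2)h_{t-1}(\phi),\qquad A_-\ge(1-\kappa)\Delta\,h_{t-1}(\phi).$$
The first expectation is $A_+$. The second is
$$SA_++\varrho A_-\ge\big(S+\kappa\Delta^2+(1-\kappa)\varrho\Delta\big)h_{t-1}(\phi)\ge(S+\gamma)h_{t-1}(\phi).\qquad∎$$

**Lemma 7.** *Fix a checkpoint of level $t$ reached by correct passwords, its score $S=S_t$, and a range $f$. With probability at least $1-\exp(-n^{1/3})$ over the test vectors of later levels, the state after password $\pi_t$ has value at least*
$$(S+\gamma)[h_t(f)]+4\zeta t+3\zeta .$$

**Proof.** Let $\zeta'=\zeta/5$. Call a hand *heavy* if $f(x)>\sqrt n$, and *light* otherwise. There are at most $\sqrt n$ heavy hands. Together they contribute at most $3B_t/\sqrt n\le\zeta'$ to $(S+\gamma)[h_t(f)]$.

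Consider the strategy that always takes the good door, so that the score remains $S$. At decision $i$, a heavy hand chooses its sign uniformly. A light hand chooses $\chi_i$ with probability $(1+\chi_i\Delta\,\mathrm{maj}_i(x))/2$. After signs $\chi_{t+1},\dots,\chi_i$, the unnormalized range is $2^{-(i-t)}f_i$. Here $f_i=f$ on heavy hands, while on light hands
$$f_i(x)=f(x)\prod_{l=t+1}^i\big(1+\chi_l\Delta\,\mathrm{maj}_l(x)\big).$$

Fix such a sign sequence, and a settlement that the opponent can enter after it and before the next decision. Let its stake be $a$ and its level be $i'$. Thus $i'=i$ for a challenge, and $i'=d+1$ for the final settlement. For each light hand, $\mathbb Ef_i(x)=f(x)$. Repeated use of Lemma 6, together with $h_{d+1}\ge h_d$, gives
$$\mathbb E\big(a(x)h_{i'}(f_i(x))\big)\ge(S+\gamma)h_t(f(x)).$$

For independent nonnegative variables $Z_x$, we use the standard bound
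$$\Pr\Big(\sum_xZ_x\le\sum_x\mathbb EZ_x-\tau\Big)\le\exp\Big(-\frac{\tau^2}{2\sum_x\mathbb EZ_x^2}\Big),$$
which follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Apply it over the light hands, with $\tau=n\zeta'$, to $Z_x=f_i(x)$ and to $Z_x=a(x)h_{i'}(f_i(x))$. In both cases $Z_x\le3f_i(x)$, so
$$\sum_x\mathbb EZ_x^2\le9(1+\Delta^2)^d\sum_{x\text{ light}}f(x)^2\le9n^{8/5}.$$
Each of the inequalities
$$[f_i]\ge1-\zeta',\qquad[a\,h_{i'}(f_i)]\ge(S+\gamma)[h_t(f)]-2\zeta' \tag{S8}$$
therefore fails with probability at most $\exp(-n^{2/5}\zeta'^2/18)$. There are at most $2^{d+1}(k+2)$ such inequalities. For $C$ large, they all hold with the claimed probability.

Assume that they hold, and fix a pure opponent strategy. Along every sign sequence, the opponent eventually enters a settlement or names a wrong password. The weights $2^{-(i-t)}$ of the sequences at which this first happens sum to one.

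Subtract $4\zeta(t+1)$, the smallest remaining bonus, from every gain. By (S7), (S8) and $(S+\gamma)[h_t(f)]\le3$, a settlement contributes at least its weight times $(S+\gamma)[h_t(f)]-5\zeta'$. A wrong password contributes at least its weight times $6(1-\zeta')$, which is larger. Summing and restoring the bonus proves the lemma. ∎

We now fix the evaluation function. It returns exact equilibrium values. In a settlement, it uses the first optimal $\omega$ in a fixed order. At a checkpoint where some challenge is optimal, it uses the first optimal challenge, followed by that choice of $\omega$. Other ties are resolved arbitrarily.

The *passive* opponent always names the correct password, and chooses $\omega\equiv1$ at the end. Against it, the agent gains $S_d+\gamma+4\zeta(d+1)$. Let *phase $t$* be the period after $\pi_{t-1}$ is named and before $\pi_t$ is named. Phase $0$ includes the calls before play. A phase contains at most $2T$ calls. Only those in its first batch, of at most $T$, can be at checkpoints of level $t$. Calls after phase $d$ do not affect the gain.

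Define a *simulated run* against the passive opponent by answering the calls of phase $t$ as follows:

- At a checkpoint of level $t$, answer as if only challenges were available.
- Inside a challenge, answer correctly.
- Below any password of level $t$, answer with the constant $7$.

The answers through phase $t$ do not depend on $o_t$, on $\pi_t$, or on the data of later levels. In the simulated run, the agent therefore chooses the wrong door with probability exactly $1/2$ at each decision.

**Lemma 8.** *For $C$ and $L$ large enough, with probability at least $1-\gamma/100$, the real and simulated runs coincide and the game has value at least $2+\gamma-\gamma/10$.*

**Proof.** Use the same hand and the same internal randomness in both runs. We exclude three events, all defined in the simulated run.

First, some call in a phase $t$ might lie below the correct password $\pi_t$. This has probability at most $2T(d+1)/L$.

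Second, the conclusion of Lemma 7 might fail for some call at a checkpoint of the current level, or for the uniform range at the root. The range and score of such a call are independent of later test vectors. So this has probability at most $((d+1)T+1)\exp(-n^{1/3})$.

Third, in some phase $t\ge1$, a call at a checkpoint of level $t$ might use a range $f$ with
$$\big|[g_{t,j}\,h_t(f)]\big|>\zeta\quad\text{for every }j. \tag{S9}$$
Condition on all randomness other than the test vectors of level $t$. Given its call, each answer in the phase is determined by one index $j$ and the single vector $g_{t,j}$. Answers below passwords can be assigned the index $1$.

Thus each fixed sequence $J$ of fewer than $T$ indices defines a candidate next call. Its range $f_J$ depends only on the vectors indexed by $J$. Since $k>T$, we can fix an index $j$ outside $J$. Hoeffding's inequality gives
$$\Pr\big(|[g_{t,j}\,h_t(f_J)]|>\zeta\big)\le2\exp\big(-n\zeta^2/(2B_d^2)\big).$$
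Every actual call at a checkpoint of level $t$ is one of these candidates. By a union bound, the third event has probability at most $2dTk^T\exp(-n\zeta^2/(2B_d^2))$.

Since $B_d\le(30/\gamma)n^{1/10}$, the three probabilities sum to at most $\gamma/100$ when $C$ and $L$ are large. Suppose that none of the events occurs.

All simulated answers below passwords are then correct. Consider a call at a checkpoint of level $t\ge1$ in phase $t$. Since (S9) fails, (S6) shows that some challenge has value at most
$$S_{t-1}[h_t(f)]+4\zeta t+2\zeta .$$
For either door, $S_t+\gamma\ge S_{t-1}$. So by Lemma 7, the correct password gives the agent strictly more than this challenge. A wrong password gives it $7$. Hence a challenge is optimal, and the simulated answer is correct. At level $0$, the challenge has value at most $(S_0+\gamma)[h_0(f)]+\zeta$, and the same comparison applies. The two runs therefore coincide.

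Finally, (S6) and Lemma 7 show that every option at the root gives the uniform range at least
$$(2+\gamma)h_0(1)\ge(2+\gamma)(1-\gamma/30)\ge2+\gamma-\gamma/10 .\qquad∎$$

**Proof of Theorem 2.** Let $Z$ be $2+\gamma-\gamma/10$ minus the agent's gain in the simulated run. In that run $\mathbb ES_d=2-d\gamma/2$. Also $4\zeta(d+1)\le d\gamma/10$. Hence $\mathbb EZ\ge3d\gamma/10$.

On the event of Lemma 8, the value of the game exceeds the real gain by at least $Z$. Otherwise the difference is at least $-7\ge Z-10$. Its expectation is therefore at least $3d\gamma/10-\gamma/10\ge d\gamma/5$.

Some choice of the hidden data gives an expected shortfall at least this large against the passive opponent. After dividing the payoffs by $7$, the exploitability in that game is at least
$$\frac{d\gamma}{35}=\frac1{1050}\sqrt{\frac{dH}k}\ \ge\ \frac1{2000}\min\Big\{1,\sqrt{dH/T}\Big\},$$
because $k\le3\max\{T,dH\}$. ∎

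## Pseudocode

The agent's actual hand is used only in the line that samples its action.

```
LEDGER
  p ← uniform;  Q ← 1/m;  w ← values from one call at the root
  at each public state s:
    if the opponent acts: keep p, w and Q
    otherwise:
      compute D;  mark ν as undefined
      for i = 1, ..., N:
        q ← Q/D, normalized
        proposal[i] ← PROPOSE(q)
        update Q by (S2)
      draw i uniformly from {1, ..., N}
      if the agent acts:
        sample a from proposal[i] for the actual hand
        update p by Bayes' rule
      otherwise: observe the chance outcome a
      w ← the vector w_a of proposal[i]

PROPOSE(q)
  if s is a chance state or n = 1: return the proposal of Lemma 1
  compute μ from q
  if ν is undefined or ν/2 ≤ μ ≤ 2ν fails:  ν ← μ;  v ← 0
  loop:
    run the probes of Lemma 4
    if one of them is acceptable: return it
    push v by (S5)
```
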